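# Resilient Distributed Estimation with Private Sensing Matrices: How Far Global Observability Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kar, and Moura showed that connected, globally observable normal agents can either detect adversaries or estimate a parameter consistently, and that observability is necessary. The attack behind their necessity result uses the normal agents' sensing matrices. This paper determines how far the condition can be relaxed when the sensing rows are independent, have bounded densities on public subspaces, and are known only to their owners. For connected normal agents, we give a weaker necessary and sufficient condition and an algorithm that attains it with error $t^{-1/2+o(1)}$. If every row has a full-dimensional density, a single normal agent suffices once the network has more rows than unknowns. In this full-dimensional case, with Gaussian noise and no locally observable agent, we also prove a lower bound for every algorithm against adversaries that hear all links and speak last at each time. The bound gives the exact missed detection exponents of connected, unobservable normal sets. For $N$ scalar sensors on a complete graph, $M<N$ unknowns, and $s<M$ normal agents, the minimax probability of a small fixed error going undetected at time $t$ is $t^{-s(N-M)/(2N)+o(1)}$.

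## I. Introduction

In distributed estimation, agents combine partial measurements of a parameter $\theta^*$ by talking to their neighbors. Compromised agents can corrupt this exchange. The Flag Raising Distributed Estimator ($\mathcal{FRDE}$) of Chen, Kar, and Moura [1] guarantees that the normal agents either raise a flag or converge to $\theta^*$, provided that they are connected and globally observable. Proposition 1 of [1] shows that observability is also necessary: without it, the adversaries shift the estimate along the null space of the normal agents' sensing matrices.

To carry out that attack, the adversaries must know the null space. Yet Specification 1 of [1] gives each agent only its own sensing matrix, and Specification 3, which lists what the adversaries know, does not include the matrices of other agents. If these matrices are private, even one scalar measurement can expose a false estimate. The difficulty is that the agents must disclose information to form an estimate, and each disclosure helps the adversaries, who know $\theta^*$, learn the private matrices.

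This paper asks two questions. How far can private sensing relax the observability condition? Once it is relaxed, how reliably can any algorithm detect an attack?

### A. Literature Review

Later resilient estimators [2]–[4] aim to recover the parameter during an attack, and they restrict the compromised set accordingly; see the survey [5]. The closest work to ours remains [1]. In contrast to [1]–[4], we allow the normal agents' measurements to leave $\theta^*$ undetermined.

Hiding the model is a known defense. Moving target detection [6] hides time-varying dynamics that a trusted central defender knows, and [7] protects a distributed filter by coding attacked links. Tompa and Woll [8] detect cheaters in secret sharing by keeping evaluation points secret. Reference [9] characterizes the functions that a trusted decoder can compute from Byzantine sources unless it identifies an adversary. Our setting has no trusted center and no shared key. Its only secrets are fixed sensing rows, which the estimator itself needs.

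Our algorithm borrows gradual release from cryptography [10] and zooming quantizers from control [11]. Our lower bound builds on attacks on coin flipping and random selection [12]–[14]. In those attacks, corrupting a fraction $f$ of the parties raises an event's probability from $\mu$ to about $\mu^{1-f}$. The idea of drawing each corrupted message from a favorable conditional law comes from [13], [14]. We adapt it to correlated, noisy inputs.

### B. Summary of Contributions

We add one main assumption to the model of [1]: the sensing rows are random and private (Assumption 3). Our results therefore do not contradict Proposition 1 of [1].

1. We present the Gradual Disclosure Distributed Estimator ($\mathcal{GDDE}$). If the normal agents are connected and *covering* (Definition 1), they almost surely raise a flag or converge at rate $t^{-1/2+o(1)}$ (Theorem 2).
2. Without covering, no algorithm with false alarm probability below one guarantees detection or consistency (Proposition 1). When sensing directions are public, covering reduces to global observability.
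3. For fully private rows, Gaussian noise, and no locally observable agent, we determine the missed detection exponents of all connected, unobservable normal sets (Theorems 3 and 4). With $P$ rows and $M$ unknowns, the agents share a budget of $P-M$. The lower bound lets adversaries hear all links and speak last at each time.

Section II gives the model, Section III the algorithm, and Section IV its analysis. Section V proves the lower bound. Sections VI and VII contain examples and conclusions.

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $x^+=\max\{x,0\}$. The agents are the vertices of an undirected graph $G$ on $V=\{1,\dots,N\}$. A nonempty set $\mathcal X\subseteq V$ is connected if it induces a connected subgraph. For $a\in\mathbb R^N$, let $a(\mathcal X)=\sum_{n\in\mathcal X}a_n$.

The constant $C$ and the constants in $O(\cdot)$ may depend on the model and the design parameters. They never depend on $\theta^*$, the attack, the time, or the error level. The value of $C$ may change between statements.

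### B. Sensing and Communication Model

At times $t=1,2,\dots$, agent $n$ measures
$$y_n(t)=H_n\theta^*+w_n(t),\qquad \theta^*\in\mathbb R^M,$$
where $H_n$ has $p_n\ge1$ rows. Let $P=p(V)$, and let $H$ be the stacked matrix, with rows $h_1^T,\dots,h_P^T$. For row $j$, let $\bar y_j(t)$ and $\bar w_j(t)$ be the averages of its first $t$ measurements and noise terms.

**Assumption 1.** The noise is i.i.d. over time and independent across agents, with mean zero and covariance $\Sigma_n$. A bound $\Psi>0$ on $\sum_n\operatorname{trace}\Sigma_n$ is known.

**Assumption 2.** $G$ is connected, and $\theta^*\in\Theta=\{\theta:\|\theta\|\le\eta\}$ for a known $\eta>0$.

**Assumption 3.** The rows are drawn once, independently of each other and of the noise. Row $h_j$ has a bounded density on the unit ball of a nonzero subspace $U_j\subseteq\mathbb R^M$. Almost surely (a.s.), $H$ has rank $M$.

If $\dim U_j=1$, the direction of row $j$ is public. A coordinate subspace models a known sparsity pattern with private weights. We call the model *fully private* if every $U_j=\mathbb R^M$. An arbitrarily small uniform misalignment of each sensor gives such a model.

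Each minor of $H$ is a polynomial on $\prod_jU_j$, so it is either identically zero or a.s. nonzero. A *basis* is a set of $M$ rows that are a.s. linearly independent. A row is *critical* if it belongs to every basis, and *redundant* otherwise. Let $W$ be the sum of the subspaces $U_j$ of all redundant rows.

**Definition 1.** A set of agents is *covering* if it owns every critical row and the subspaces $U_j$ of its redundant rows sum to $W$.

In a fully private model with $P>M$, every row is redundant, so every nonempty set of agents is covering.

**Specification 1.** The graph, the ownership of rows, and the laws of the rows are public. Agent $n$ alone is given $H_n$ and an independent random seed. At each time it measures, sends messages to its neighbors, and then updates an estimate $x_n(t)$ and a flag. A raised flag stays raised. An *algorithm* is any measurable rule for doing so. Messages may be real vectors of any size.

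### C. Threat Model

The agents are divided in advance into a nonempty normal set $\mathcal N$ and an adversarial set $\mathcal A$. The normal agents do not know this division.

**Specification 2.** The adversaries know $\theta^*$, $\mathcal N$, and the algorithm. Their messages at time $t$ are arbitrary measurable functions of all normal messages at times up to and including $t$, and of side information $\Xi$. The variable $\Xi$ includes the adversarial rows and all noise. It is independent of the normal agents' rows and seeds.

All probabilities include the draw of $H$. The false alarm probability $P_{FA}$ is the supremum, over $\theta^*\in\Theta$, of the probability that a flag is ever raised when $\mathcal A=\emptyset$.

**Definition 2.** An algorithm *protects* $\mathcal N$ if, for every $\theta^*$ and every attack, a.s. either a normal agent raises a flag or $x_n(t)\to\theta^*$ for all $n\in\mathcal N$. Its *missed detection probability* is
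$$\mu_{\mathcal N}(t,d)=\sup_{\theta^*,\ \text{attack}}\mathbb P\Big(\text{no normal flag by time }t,\ \max_{n\in\mathcal N}\|x_n(t)-\theta^*\|>d\Big).$$

## III. Distributed Estimation by Gradual Disclosure

The algorithm refines a candidate estimate in stages. In each stage, one basis discloses just enough to produce the next digits of the candidate. The remaining rows stay silent and test those digits. The basis changes from stage to stage.

### A. $\mathcal{GDDE}$ Algorithm

Stage $k=0,1,\dots$ starts at time $t_k$. It uses a basis $B_k$, an accuracy $\epsilon_k$, and rounding steps $q_k$ and $\omega_k$. Agent $n$ holds a candidate $c_n^k$, with $c_n^0=0$. It outputs $x_n(t)=0$ for $t<t_0$ and $x_n(t)=c_n^k$ for $t_k\le t<t_{k+1}$.

**Audit.** At time $t_k$, agent $n$ computes
$$r_j^k=\bar y_j(t_k)-h_j^Tc_n^k$$
for each of its rows. It raises its flag if some $|r_j^k|>2\epsilon_k$.

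**Message Passing.** The owner of each row $j\in B_k$ forms a *packet* $(j,\hat h_j^k,\hat r_j^k)$. It rounds each entry of $h_j$ to the nearest multiple of $\omega_k$, and it rounds $r_j^k$ to the nearest multiple of $q_k$. Each agent keeps one packet per row of $B_k$: its own, or else the first one received, with ties broken by sender index. At times $t_k+1,\dots,t_k+N-1$, it forwards the packets it keeps.

**Estimate Update.** Agent $n$ stacks its packets into a matrix $\hat H$ and a vector $\hat r$ and sets
$$c_n^{k+1}=c_n^k+\hat H^{-1}\hat r.$$
It sends this vector to its neighbors at time $t_k+N$.

**Adversary Detection.** Agent $n$ raises its flag if any of the following occurs:

- a packet is missing or $\hat H$ is singular;
- $\|c_n^{k+1}-c_n^k\|>2\epsilon_k$;
- some neighbor does not send the vector $c_n^{k+1}$.

An agent that has raised its flag stops and freezes its estimate.

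### B. Parameter Selection

Fix a false alarm level $\delta\in(0,1)$. Using the public laws, choose $\sigma\in(0,1]$ such that, with probability at least $1-\delta/2$, every basis matrix has smallest singular value at least $2\sigma$. Set
$$\epsilon_k=\eta\,2^{-k^2},\qquad q_k=\frac{\sigma\epsilon_{k+1}}{2M},\qquad \omega_k=\frac{q_k}{\epsilon_k}=\frac{\sigma\,2^{-2k-1}}{2M},$$
$$t_k=(k+1)(N+1)+\left\lceil\frac{2^{k+2}\Psi}{\delta q_k^2}\right\rceil.$$
Then $t_{k+1}>t_k+N$ and $\log_2t_k=2k^2+O(k+1)$. Hence, for $t_k\le t<t_{k+1}$,
$$k+1=O\big(\sqrt{\log t}\big),\qquad \epsilon_k\le t^{-1/2}\exp\big(C\sqrt{\log t}\big).\tag{1}$$

To select the bases, fix a probability distribution $\lambda$ on the set of bases, and let $b_j=\sum_{B\ni j}\lambda_B$. Choose $B_k$ to maximize $(k+1)\lambda_B-\#\{i<k:B_i=B\}$.

These numbers sum to one, so the maximum is positive. By induction, the deficits $k\lambda_B-\#\{i<k:B_i=B\}$ all exceed $-1$. They sum to zero, so they are bounded. Row $j$ is therefore used in $b_jk+O(1)$ of the first $k$ stages. Summation by parts gives, for $0\le m<k$,
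$$\sum_{i=m}^{k-1}(2i+1)\mathbf 1\{j\in B_i\}=b_j(k^2-m^2)+O(k).\tag{2}$$

## IV. Performance Analysis of $\mathcal{GDDE}$

Assumptions 1–3 and Specifications 1–2 hold from here on.

### A. Performance with No Adversarial Agents

**Theorem 1.** *Let $\mathcal A=\emptyset$. With probability at least $1-\delta$, no flag is ever raised and $\|c_n^k-\theta^*\|\le\epsilon_k$ for all $n$ and $k$. In particular, $P_{FA}\le\delta$.*

*Proof.* By Chebyshev's inequality,
$$\sum_k\mathbb P\Big(\max_j|\bar w_j(t_k)|>q_k\Big)\le\sum_k\frac{\Psi}{t_kq_k^2}\le\frac\delta2 .$$
So, with probability at least $1-\delta$, all $|\bar w_j(t_k)|\le q_k$ and all basis matrices have singular values at least $2\sigma$. We use induction on this event.

Suppose that all agents hold the same $c^k$ and that $v=\theta^*-c^k$ satisfies $\|v\|\le\epsilon_k$. This is true for $k=0$. Then $|r_j^k|\le\epsilon_k+q_k\le2\epsilon_k$, so the audit passes. Since $G$ is connected, all agents obtain the same packets.

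Rounding changes the basis matrix by at most $M\omega_k/2\le\sigma$ in norm, so $\|\hat H^{-1}\|\le1/\sigma$. For $j\in B_k$,
$$|\hat r_j^k-(\hat h_j^k)^Tv|\le\tfrac12q_k+q_k+\tfrac12\sqrt M\,\omega_k\epsilon_k\le2\sqrt M\,q_k .$$
Therefore
$$\|c^{k+1}-\theta^*\|=\|\hat H^{-1}(\hat r-\hat Hv)\|\le 2Mq_k/\sigma=\epsilon_{k+1}.$$
It follows that $\|c^{k+1}-c^k\|\le2\epsilon_k$, and no flag is raised. ∎

### B. Performance with Adversarial Agents

We first show that covering is necessary.

**Proposition 1.** *If $\mathcal N$ is not covering, then no algorithm with $P_{FA}<1$ protects $\mathcal N$.*

*Proof.* We construct a vector $z\in\mathbb R^P$ that the adversaries can compute, that vanishes on the normal rows, and that is a.s. a nonzero element of the range of $H$.

Deleting a critical row $j$ lowers the rank of $H$. Hence the $j$th coordinate vector of $\mathbb R^P$ is a.s. in the range of $H$. If an adversary owns a critical row, let $z$ be this vector.

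Otherwise, there is a deterministic nonzero $u\in W$ orthogonal to $U_j$ for every redundant normal row $j$. Put $z_j=h_j^Tu$ for redundant rows and $z_j=0$ for critical rows. Then $z$ vanishes on the normal rows. It differs from $Hu$ only in critical coordinates, so it lies in the range of $H$. It is a.s. nonzero because $u$ is not orthogonal to every redundant $U_j$.

In both cases, write $z=Hv$, where $v\ne0$ depends only on $H$. The adversaries add $\gamma z_j$ to their measurements, for a small $\gamma>0$, and otherwise follow the algorithm. The execution is then the attack-free execution with parameter $\theta^*+\gamma v$.

Let $\theta^*$ be uniform on $\Theta$. As $\gamma\to0$, the total variation distance between the laws of $(H,\theta^*+\gamma v)$ and $(H,\theta^*)$ tends to zero, by dominated convergence.

Suppose that the algorithm protects $\mathcal N$. Following the algorithm is one possible attack. So, with probability at least $1-P_{FA}$, an attack-free execution has no flag and the estimates of $\mathcal N$ converge to its parameter. For small $\gamma$, the attacked execution therefore has positive probability of raising no flag and converging to $\theta^*+\gamma v\ne\theta^*$. The same holds for some fixed $\theta^*$, which is a contradiction. ∎

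The vector $v$ is annihilated by the normal rows. Thus every globally observable set is covering. If every $U_j$ is a line, the converse holds too, because the rows of a covering set then span all rows of $H$.

**Theorem 2.** *Choose $\lambda$ so that $b_j<1$ for every redundant row; the uniform distribution does this. Let $\mathcal N$ be connected and covering. Under every attack, a.s. either a normal agent raises a flag or*
$$\|x_n(t)-\theta^*\|\le t^{-1/2}\exp\big(C\sqrt{\log t}\big)\qquad\text{for all }n\in\mathcal N,\ t\ge2 .$$

Theorem 2 says that one algorithm protects every connected set that can be protected. Its rate is faster than $t^{-\tau}$ for every $\tau<1/2$.

The proof requires a bound on what the adversaries gain from the packets. Let $E_k$ be the event that no normal agent has raised a flag by time $t_k$, including the audit at that time. If $\mathcal N$ is connected, then on $E_k$ the normal agents hold common candidates $c^0,\dots,c^k$, and
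$$\|c^k-c^i\|\le2\sum_{l\ge i}\epsilon_l\le4\epsilon_i\qquad(i\le k).\tag{3}$$

**Lemma 1.** *Let $\mathcal N$ be connected. Let $J$ be a nonempty set of normal rows with a common subspace $U_j=U$, and let $\Pi$ be the orthogonal projection onto $U$. Put $g=\sum_{j\in J}(1-b_j)$. For every attack, $k\ge0$, and $d>0$,*
$$\mathbb P\big(E_k,\ \|\Pi(c^k-\theta^*)\|>d\big)\le2^{C(k+1)}(\epsilon_k/d)^g .$$

The appendix proves Lemma 1.

*Proof (Theorem 2).* Let $E=\bigcap_kE_k$. On $E$, inequality (3) shows that $c^k$ converges to some $c^\infty$, with $\|c^k-c^\infty\|\le4\epsilon_k$. Put $v=c^\infty-\theta^*$. The audits and the strong law of large numbers give $h_j^Tv=0$ for every normal row, a.s. on $E$. This includes every critical row.

Let $j$ be a redundant normal row, and let $\Pi_j$ project onto $U_j$. For $d>0$ and all large $k$, Lemma 1 with $J=\{j\}$ gives
$$\mathbb P(E,\ \|\Pi_jv\|>2d)\le2^{C(k+1)}(\epsilon_k/d)^{1-b_j}.$$
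The right side tends to zero, so $v\perp U_j$ a.s. on $E$.

Since $\mathcal N$ is covering, $v\perp W$. Hence $v$ is orthogonal to every redundant row as well, so $Hv=0$ and $v=0$. Thus $\|c^k-\theta^*\|\le4\epsilon_k$ for all $k$, and (1) gives the claim. Enlarging $C$ covers the times $t<t_0$. ∎

If $\mathcal N$ is connected and globally observable, the first paragraph already gives $v=0$. For such sets, the guarantee holds even if the adversaries learn every row.

Lemma 1 also bounds the missed detection probability. Define
$$\mathcal P=\{a\in\mathbb R^N:\ 0\le a_n\le p_n,\ \ a(V)\le P-M\}.$$

**Theorem 3.** *Let the model be fully private, and let $a\in\mathcal P$. There is a choice of $\lambda$ such that, for every connected $\mathcal N$, every $t\ge2$, and every $d\ge t^{-1/2}$,*
$$\mu_{\mathcal N}(t,d)\le\exp\big(C\sqrt{\log t}\big)\,(d\sqrt t)^{-a(\mathcal N)} .$$

*Proof.* Increasing $a$ strengthens the claim, so assume $a(V)=P-M$. For each row $j$ of agent $n$, put $b_j=1-a_n/p_n$. Then $b\in[0,1]^P$ and $\sum_jb_j=M$. Such a vector is a convex combination of indicator vectors of $M$-element sets. Every such set is a basis, so the coefficients define $\lambda$.

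For $t_k\le t<t_{k+1}$, apply Lemma 1 to the set of all normal rows, for which $g=a(\mathcal N)$, and use (1). For $t<t_0$, the error is at most $\eta$, and enlarging $C$ suffices. ∎

## V. A Lower Bound for Every Algorithm

We now show that the region $\mathcal P$ cannot be enlarged.

**Theorem 4.** *Let the model be fully private, with $p_n<M$ for all $n$ and Gaussian noise with $\Sigma_n\succ0$. For each $\delta<1$, there are $c,d_0>0$ with the following property. For every algorithm with $P_{FA}\le\delta$ and all $t,d$ with $t^{-1/2}\le d\le d_0$, there is $a\in\mathcal P$ such that*
$$\mu_{\mathcal N}(t,d)\ge c\,(d\sqrt t)^{-a(\mathcal N)}\qquad\text{for every nonempty }\mathcal N\text{ with }p(\mathcal N)<M .$$
*In particular,*
$$\prod_{n=1}^N\mu_{\{n\}}(t,d)\ge c^N(d\sqrt t)^{-(P-M)} .$$

Theorem 4 says that the agents share a fixed budget of protection, however much they communicate or compute. It matches Theorem 3 up to the factor $\exp(C\sqrt{\log t})$.

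The proof requires two intermediate results. Let $\theta^*$ be uniform on the ball of radius $r\le\eta$ about the origin, and put $R=r\sqrt t$. Let $Z_n$ consist of $H_n$, the seed of agent $n$, and its first $t$ measurements. Let $\mathbb Q$ be the law of $Z=(Z_1,\dots,Z_N)$, and let $\mathbb Q_0$ be the product of its marginals. For nonempty $\mathcal X\subseteq V$, let $\Phi_{\mathcal X}$ be the density of the $\mathbb Q$-law of $Z_{\mathcal X}$ with respect to its $\mathbb Q_0$-law.

**Lemma 2.** *Under the hypotheses of Theorem 4, $\Phi_{\mathcal X}$ exists and is positive. Moreover,*
$$\log\Phi_{\mathcal X}-(p(\mathcal X)-M)^+\log R$$
*is bounded in $\mathbb Q$-probability, uniformly over $t$ and $r$ with $R\ge1$.*

Next, list the transmissions of an attack-free execution through time $t$, ordered by time and then by sender. One entry contains everything that one agent sends at one time. For the analysis only, append a final round in which each agent $n$ announces $Z_n$.

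Call the resulting transcript $m_1,\dots,m_K$, and let $\nu(i)$ be the sender of $m_i$. Each $m_i$ is a function of $Z_{\nu(i)}$ and the earlier entries $m_{<i}$. The transcript and $Z$ determine each other, so we regard $\mathbb Q$ and $\mathbb Q_0$ as laws of transcripts. Define
$$L_i=\mathbb E_{\mathbb Q_0}[\Phi_V\mid m_1,\dots,m_i],\qquad \Lambda_n=\prod_{i:\,\nu(i)=n}\frac{L_i}{L_{i-1}} .$$
Since $L_0=1$ and $L_K=\Phi_V$, we have $\prod_n\Lambda_n=\Phi_V$.

In the *simulation attack* on $\mathcal N$, the adversaries draw each of their entries $m_i$ from $\mathbb Q(\,\cdot\mid m_{<i})$, using fresh randomness. This attack obeys Specification 2 and does not use $\theta^*$. Let $\mathbb P_{\mathcal N}$ be the law of the resulting transcript.

**Lemma 3.** *For every nonempty $\mathcal N\subseteq V$,*
$$\frac{d\mathbb P_{\mathcal N}}{d\mathbb Q}=\frac{\Phi_{\mathcal N}}{\prod_{n\in\mathcal N}\Lambda_n}.$$

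The appendix proves both lemmas.

*Proof (Theorem 4).* Take $r=\kappa d$ and $d_0=\eta/\kappa$, where $\kappa\ge2$ is chosen below. Then $R\ge2$.

First, we show that the simulation attack leaves the normal agents far from $\theta^*$. Let $p(\mathcal N)<M$, and measurably choose a unit vector $u$ annihilated by the normal rows. Condition on the normal rows, noise, and seeds, on the attack's randomness, and on the component of $\theta^*$ orthogonal to $u$.

This conditioning fixes the transcript and the normal estimates. It leaves $\theta^*$ uniform on a chord of half-length at least $r-\|\theta^*\|$. A ball of radius $d$ meets the chord in length at most $2d$. Averaging, we obtain, for $n\in\mathcal N$,
$$\mathbb P\big(\|x_n(t)-\theta^*\|\le d\mid\text{transcript}\big)\le Y_{\mathcal N}:=\mathbb E\Big[\min\Big\{1,\frac d{r-\|\theta^*\|}\Big\}\,\Big|\,Z_{\mathcal N}\Big].\tag{4}$$
The mean of $Y_{\mathcal N}$ depends only on $\kappa$ and $M$, and it tends to zero as $\kappa\to\infty$. By Markov's inequality, we can fix $\kappa$ so that
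$$Y_{\mathcal N}\le\tfrac12\quad\text{for all nonempty }\mathcal N\text{ with }p(\mathcal N)<M,\tag{5}$$
except with $\mathbb Q$-probability at most $(1-\delta)/4$.

Second, we bound the factors $\Lambda_n$. Lemma 3, applied to $\{n\}$ and to $V\setminus\{n\}$, gives
$$\mathbb E_{\mathbb Q}[1/\Lambda_n]=1,\qquad \mathbb E_{\mathbb Q}\big[\Phi_{V\setminus\{n\}}\Lambda_n/\Phi_V\big]=1 .$$
By Markov's inequality and Lemma 2, there is a constant $A>0$, independent of the algorithm, $t$, and $d$, such that
$$\big|\log\Phi_{\mathcal X}-(p(\mathcal X)-M)^+\log R\big|\le A\quad\text{for all nonempty }\mathcal X,\tag{6}$$
$$-A\le\log\Lambda_n\le\log\frac{\Phi_V}{\Phi_{V\setminus\{n\}}}+A\quad\text{for all }n,\tag{7}$$
except with $\mathbb Q$-probability at most $(1-\delta)/4$.

Let $F$ be the set of transcripts that satisfy (5)–(7) and in which no flag is raised by time $t$. Then $\mathbb Q(F)\ge(1-\delta)/2$. Put $D_n=\mathbb E_{\mathbb Q}[\log\Lambda_n\mid F]$. From (6), (7), and $\prod_n\Lambda_n=\Phi_V$,
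$$-A\le D_n\le p_n\log R+3A,\qquad \sum_nD_n\le(P-M)\log R+A .$$
Define
$$a_n=\frac{\big(D_n-(N+3)A\big)^+}{\log R}.$$
Then $0\le a_n\le p_n$. If some $a_n$ is positive, then
$$a(V)\log R\le\sum_nD_n^+-(N+3)A\le\sum_nD_n-3A\le(P-M)\log R .$$
Hence $a\in\mathcal P$ in all cases.

Finally, let $p(\mathcal N)<M$. On $F$, no normal agent raises a flag by time $t$. The worst parameter is at least as bad as a random one, so (4) and (5) give $\mu_{\mathcal N}(t,d)\ge\frac12\mathbb P_{\mathcal N}(F)$. By Lemma 3, (6), and Jensen's inequality,
$$\begin{aligned}\mathbb P_{\mathcal N}(F)&=\mathbb Q(F)\,\mathbb E_{\mathbb Q}\Big[\Phi_{\mathcal N}\prod_{n\in\mathcal N}\Lambda_n^{-1}\,\Big|\,F\Big]\\&\ge\frac{1-\delta}2\exp\Big(-A-\sum_{n\in\mathcal N}D_n\Big)\\&\ge\frac{1-\delta}2\exp\big(-A-N(N+3)A\big)\,R^{-a(\mathcal N)} .\end{aligned}$$
Since $R^{-a(\mathcal N)}\ge\kappa^{-P}(d\sqrt t)^{-a(\mathcal N)}$, the first claim follows. Multiplying over singletons gives the second. ∎

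**Corollary 1.** *Assume the hypotheses of Theorem 4, and fix $\delta\in(0,1)$. Assign a number $g_{\mathcal N}$ to each connected set with $p(\mathcal N)<M$. The following are equivalent.*

1. *Some algorithm with $P_{FA}\le\delta$ has $\mu_{\mathcal N}(t,d)\le t^{-g_{\mathcal N}/2+o(1)}$ for all these sets and every fixed $d>0$.*
2. *Some $a\in\mathcal P$ satisfies $g_{\mathcal N}\le a(\mathcal N)$ for all these sets.*

*Proof.* Theorems 1 and 3 show that the second statement implies the first. Conversely, apply Theorem 4 with $d=d_0$ to obtain vectors $a^{(t)}\in\mathcal P$ with $g_{\mathcal N}\le a^{(t)}(\mathcal N)+o(1)$. Since $\mathcal P$ is compact, a limit point satisfies the second statement. ∎

## VI. Examples

### A. A Single Normal Agent

Private rows alone do not strengthen $\mathcal{FRDE}$. Suppose that $\mathcal N=\{n\}$ and that the neighbors of $n$ echo its current estimate. Under $\mathcal{FRDE}$, agent $n$ sees no disagreement and never raises a flag. Its estimate stays in the row space of $H_n$. In a fully private model with $p_n<M$, that space a.s. misses any fixed $\theta^*\ne0$.

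In contrast, $\mathcal{GDDE}$ protects $\{n\}$ as soon as $P>M$. For example, the 500-agent network of [1] has $M=3$ and $P=840$. If its rows have small private misalignments, any one agent is protected against the other 499. The constants in Theorem 3 deteriorate as the misalignments shrink.

### B. Sparse Sensing

Suppose that each row reads a known set of coordinates with private weights, and that no row is critical. Then $W=\mathbb R^M$. A connected normal set can be protected if and only if each coordinate is read by some normal row. Global observability would require at least $M$ normal rows.

### C. Performance Trade-offs

Take $N$ fully private scalar sensors on a complete graph, with nondegenerate Gaussian noise and a fixed $\delta\in(0,1)$. Let any $s$ agents be normal, where $1\le s<M<N$.

Theorem 3 applies with $a_n=1-M/N$. Conversely, for each $a\in\mathcal P$, averaging shows that some set of $s$ agents has $a(\mathcal N)\le s(1-M/N)$. For fixed $d\le d_0$, we conclude that
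$$\inf_{\text{algorithms}}\ \max_{|\mathcal N|=s}\ \mu_{\mathcal N}(t,d)=t^{-\frac{s(N-M)}{2N}+o(1)} .$$
For three sensors in the plane, one of them normal, this is $t^{-1/6+o(1)}$.

The same theorems determine the minimax undetected squared error:
$$\inf_{\text{algorithms}}\ \sup_{|\mathcal N|=s,\ \theta^*,\ \text{attack}}\mathbb E\Big[\max_{n\in\mathcal N}\|x_n(t)-\theta^*\|^2\,\mathbf 1\{\text{no normal flag by }t\}\Big]=t^{-\min\left\{1,\frac{s(N-M)}{2N}\right\}+o(1)} .$$
For the upper bound, (3) limits the undetected error of $\mathcal{GDDE}$ to $5\eta$. For large $t$, the expectation is therefore at most $1/t+\int_{t^{-1/2}}^{5\eta}2x\,\mu_{\mathcal N}(t,x)\,dx$, and Theorem 3 bounds the integral. For the lower bound, apply Theorem 4 at $d=d_0$ and at $d=t^{-1/2}$.

## VII. Conclusion

With random private sensing rows, covering replaces global observability as the exact condition under which connected normal agents can detect an attack or estimate consistently. In the fully private Gaussian model with no locally observable agent, the missed detection exponents of connected, unobservable sets are given by the polytope $\mathcal P$, and gradual disclosure attains them.

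We have not determined the exponents for general subspaces $U_j$. The lower bound also uses the adversaries' ability to hear all links and speak last. Private links or strictly simultaneous messages may permit larger exponents.

## Appendix

### A. Proof of Lemma 1

We count the candidates that the adversaries can produce and then bound the chance that each one passes the audit.

If $d<5\epsilon_k$, the claim is trivial for large $C$. Assume $d\ge5\epsilon_k$. By (3), $\|c^k-\theta^*\|\le5\epsilon_0$ on $E_k$. The event in the lemma is therefore contained in the union of the events
$$A_m=E_k\cap\{5\epsilon_{m+1}<\|\Pi(c^k-\theta^*)\|\le5\epsilon_m\},$$
over those $0\le m<k$ with $d<5\epsilon_m$. It suffices to prove
$$\mathbb P(A_m)\le2^{O(k)}(\epsilon_k/\epsilon_m)^g.\tag{8}$$
On $A_m$, inequality (3) gives
$$\|\Pi(c^i-\theta^*)\|\le9\epsilon_i\qquad(i\le m).\tag{9}$$

Condition on $\Xi$ and on all rows outside $J$. The rows in $J$ keep their original independent laws, and the execution is a deterministic function of them. Until a normal flag is raised, these rows affect messages only through their packets. By induction on time, on $E_k$ the packets of $J$ from stages before $i$ determine $c^i$, for each $i\le k$.

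Cover $[-1,1]^{|J|M}$ by $2^{O(k)}$ cubes of side $\omega_k$, and fix one cube. We count the packet sequences that occur when $(h_j)_{j\in J}$ lies in this cube and $A_m$ holds. Fix the packets from stages before $i<k$, and hence $c^i$. For $j\in J\cap B_i$, the following bounds hold.

- Since $\omega_k<\omega_i$, the vector $\hat h_j^i$ has at most $2^M$ possible values.
- Suppose $i<m$. We have $r_j^i=h_j^T\Pi(\theta^*-c^i)+\bar w_j(t_i)$. By (9), this ranges over an interval of length at most $9\sqrt M\omega_k\epsilon_i\le9\sqrt Mq_i$. So $\hat r_j^i$ has $O(1)$ possible values.
- Suppose $m\le i<k$. The audit ensures $|r_j^i|\le2\epsilon_i$. So $\hat r_j^i$ has at most $4\epsilon_i/q_i+2=O(2^{2i+1})$ possible values.

Multiply these counts, use (2), and sum over the cubes. On $A_m$, the candidate $c^k$ then belongs to a list of at most
$$2^{(|J|-g)(k^2-m^2)+O(k)}$$
vectors. The list depends only on the conditioned variables, and each entry $x$ satisfies $\|\Pi(x-\theta^*)\|>5\epsilon_{m+1}$.

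For a fixed entry $x$, passing the audit at stage $k$ requires
$$|h_j^T\Pi(\theta^*-x)+\bar w_j(t_k)|\le2\epsilon_k\qquad\text{for all }j\in J .$$
This confines each $h_j$ to a fixed slab in $U$ of width at most $\epsilon_k/\epsilon_{m+1}$. The rows are independent and have bounded densities on the unit ball of $U$. The probability that all of them lie in their slabs is thus at most
$$(C\epsilon_k/\epsilon_{m+1})^{|J|}=2^{-|J|(k^2-m^2)+O(k)} .$$
A union bound over the list gives $2^{-g(k^2-m^2)+O(k)}$, which is (8). ∎

### B. Proof of Lemma 2

Let $f_n(\vartheta)$ be the likelihood of agent $n$'s first $t$ measurements, given $H_n$ and the parameter $\vartheta$. Let $I_{\mathcal X}$ be the average of $\prod_{n\in\mathcal X}f_n(\vartheta)/f_n(\theta^*)$ over $\|\vartheta\|\le r$. The matrices and seeds are independent across agents, so
$$\Phi_{\mathcal X}=\frac{I_{\mathcal X}}{\prod_{n\in\mathcal X}I_{\{n\}}}>0.\tag{10}$$
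The factors $f_n(\theta^*)$ cancel in this ratio.

Let $S$ stack the matrices $\Sigma_n^{-1/2}H_n$, and let $\xi$ stack the vectors $t^{-1/2}\Sigma_n^{-1/2}\sum_{l\le t}w_n(l)$, for $n\in\mathcal X$. Put $v=\theta^*/r$. The variables $S$, $\xi$, and $v$ are independent, $\xi$ is standard Gaussian, and $v$ is uniform on the unit ball. Their joint law does not depend on $t$ or $r$. Almost surely, $\|v\|<1$ and $S$ has rank $\ell=\min\{p(\mathcal X),M\}$.

With $\beta$ the volume of the unit ball,
$$I_{\mathcal X}=\frac1\beta\int_{\|v+u\|\le1}\exp\Big(R\,\xi^TSu-\frac{R^2}2\|Su\|^2\Big)\,du .$$
Substitute $u=u'/R+u''$, with $u'$ in the row space of $S$ and $u''$ in its null space. Then
$$R^\ell I_{\mathcal X}=\frac1\beta\iint\mathbf 1\{\|v+u'/R+u''\|\le1\}\exp\Big(\xi^TSu'-\frac12\|Su'\|^2\Big)\,du'\,du'' .$$
The indicator forces $\|u''\|\le2$, and the exponential is integrable in $u'$. By dominated convergence, the right side is continuous in $1/R\in[0,1]$. It is positive on that interval because $\|v\|<1$.

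Therefore $\sup_{R\ge1}|\log(R^\ell I_{\mathcal X})|$ is an a.s. finite function of $(S,\xi,v)$. Apply this to $\mathcal X$ and to each singleton, for which $\ell=p_n$. Equation (10) and the identity $p(\mathcal X)-\min\{p(\mathcal X),M\}=(p(\mathcal X)-M)^+$ complete the proof. ∎

### C. Proof of Lemma 3

Under $\mathbb Q_0$, the inputs $Z_{\mathcal N}$ and $Z_{\mathcal A}$ are independent. Each entry $m_i$ is a function of one of these two inputs and of $m_{<i}$. By induction, they remain conditionally independent given each initial part of the transcript. For an adversarial entry, the $\mathbb Q_0$-law of $m_i$ given $(Z_{\mathcal N},m_{<i})$ is thus $\mathbb Q_0(\,\cdot\mid m_{<i})$.

Consequently, a $\mathbb Q_0$-transcript can be generated as follows. Draw $Z_{\mathcal N}$ from the product of its marginals, compute the normal entries by the algorithm, and draw each adversarial entry from $\mathbb Q_0(\,\cdot\mid m_{<i})$.

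The simulation attack changes this procedure in two ways. It draws $Z_{\mathcal N}$ from its true joint law, which contributes the density $\Phi_{\mathcal N}$. It also draws each adversarial entry from $\mathbb Q(\,\cdot\mid m_{<i})$, which contributes the density $L_i/L_{i-1}$ by Bayes' rule. Hence
$$\frac{d\mathbb P_{\mathcal N}}{d\mathbb Q_0}=\Phi_{\mathcal N}\prod_{n\in\mathcal A}\Lambda_n .$$
Dividing by $d\mathbb Q/d\mathbb Q_0=\prod_{n\in V}\Lambda_n>0$ proves the lemma. ∎
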